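# What vanishing biases learn: coupled dense and sparse coding and an area law for total variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coders with trained biases have been observed to behave like the dense and sparse model $y=Ax+Bu$, with the atoms of small bias playing the part of $A$. We ask what such coders converge to when biases vanish, and how much the limits can express. We first show that the limits of sparse coders with $n$ atoms are exactly the dense and sparse coders with $p$ dense atoms, $n-p$ sparse atoms and an additional penalty $\|Cu\|_1$, where $C$ is any matrix with $p$ rows. We then determine how many atoms this penalty saves. On a grid of dimension $d\ge2$ with $m$ pixels, consider the denoiser that splits an image into an unpenalized part in a $p$-dimensional subspace and a part penalized by total variation. For every such subspace with $p\le c_dm$, and every accuracy $0<\varepsilon\le m^{-6}$, the smallest sparse coder that reproduces this denoiser has
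$$m\cdot\exp\Big(\Theta_d\big(\min\{m,(m/p)^d\}\big)\Big)$$
atoms. The standard facet-counting method cannot prove an exponent above $O_d(m/p)$. When the dense part consists of local means, $O(m)$ atoms with positive biases reach any accuracy, whereas the model $Ax+Bu$ with that dense part needs $e^{\Omega(m)}$ atoms.

## 1 Introduction

Many image models separate a slowly varying background from a component that carries the edges. Sparse coding treats the two alike. Given atoms $B=[b_1,\dots,b_n]\in\mathbb R^{m\times n}$ and biases $\lambda_i>0$, a *sparse coder* maps $y$ to $B\hat u$, where $\hat u$ solves
$$\min_u\ \tfrac12\|y-Bu\|_2^2+\sum_i\lambda_i|u_i|. \tag{1.1}$$
Tasissa, Theodosis, Tolooshams and Ba [1] give the background its own dictionary $A$. With an uninformative prior on the dense code, their denoiser returns $A\hat x+B\hat u$, where $(\hat x,\hat u)$ solves
$$\min_{x,u}\ \tfrac12\|y-Ax-Bu\|_2^2+\|u\|_1. \tag{1.2}$$
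They also observe that training the biases of a network based on (1.1) produces a group of atoms with small biases and dense codes. They conclude that such a network learns the dense and sparse model implicitly.

Setting some biases in (1.1) to zero does give (1.2). In training, however, the atoms move together with the biases. This raises the question of the paper: *is a coder with vanishing biases the same as a coder with zero biases, and if not, how much stronger is it?*

We show that the possible limits are the *coupled coders*, which return $A\hat x+B\hat u$ for a solution of
$$\min_{x,u}\ \tfrac12\|y-Ax-Bu\|_2^2+\|u\|_1+\|Cu\|_1. \tag{1.3}$$
Here $A\in\mathbb R^{m\times p}$ has full column rank, while $B\in\mathbb R^{m\times(n-p)}$ and $C\in\mathbb R^{p\times(n-p)}$ are arbitrary. Each dense direction thus brings one extra term in the penalty.

We measure the value of these terms on a standard decomposition into background and cartoon. Let $\nabla$ be the discrete gradient on a grid, and let $\mathcal A$ be a subspace. The denoiser $T_{\mathcal A}$ returns $\hat a+\hat s$ for a solution of
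$$\min_{a\in\mathcal A,\ s\in\mathbb R^m}\ \tfrac12\|y-a-s\|_2^2+\|\nabla s\|_1. \tag{1.4}$$
Our main result gives the number of atoms that (1.1) needs to reproduce $T_{\mathcal A}$. Up to constants in the exponent, it depends on $\mathcal A$ only through its dimension.

### 1.1 Organization of paper

**Section 2** reviews earlier work and summarizes our contribution. **Section 3** collects the standard tools. **Section 4** contains the theorems and their proofs, and **Section 5** concludes.

### 1.2 Notation

For a closed convex set $K$, we write $P_K$ for the Euclidean projection onto $K$ and set $D_K(y)=y-P_K(y)$. The restriction of a vector $w$ to an index set $J$ is $w_J$.

The grid has vertex set $\{0,\dots,k-1\}^d$ with $d\ge2$. It has $m=k^d$ vertices and edge set $E$, with $|E|\le dm$. Distances between vertices are graph distances. We color the vertices black and white by parity, and put $(\nabla s)_e=s(v)-s(v')$ for the edge $e$ with black endpoint $v$ and white endpoint $v'$.

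Adding the constant images to $\mathcal A$ does not change $T_{\mathcal A}$. In (1.4) we therefore assume that $\mathcal A$ contains them, and we write $p=\dim\mathcal A\ge1$.

## 2 Related work

### 2.1 Trained biases

The networks studied in [1] are based on CSCNet [2], which unrolls a solver for (1.1). The evidence in [1] that trained biases produce a dense part is empirical. We study the variational problems themselves, with arbitrary dictionaries.

### 2.2 Analysis and synthesis

Elad, Milanfar and Rubinstein [3] showed that a full-rank analysis penalty $\|\Omega s\|_1$ has an equivalent synthesis form, with one atom for each pair of vertices of its unit ball. Ortelli and van de Geer [4] extended this to rank-deficient operators, for which the synthesis form is (1.2). For total variation on a graph, they use one atom for each partition into two connected parts, which is exponentially many on a grid. Unser and Ducotterd [5] study polyhedral regularizers as universal approximators. In [3, 4] the unpenalized subspace is split off from the problem. We show that it can be used to shrink the dictionary.

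### 2.3 Model classes that are not closed

Tensors of bounded rank [6] and sums of a low-rank and a sparse matrix [7] are known to have limits outside their own class. The term $\|Cu\|_1$ is an effect of the same kind. Behind it is the folklore observation that a projection is a limit of invertible linear maps.

### 2.4 Extended formulations with few auxiliary variables

Auxiliary variables can greatly reduce the number of inequalities that describe a polytope [8]. The closest work to our lower bound is by Conforti, Di Summa and Faenza [9]. They bound the number of auxiliary variables in small formulations by counting facets, and Section 4.4 compares the two methods.

We borrow several standard devices:

- the factorization of slacks through linear programming duality [8];
- bases of maximal volume, which Rothvoß [10] used for extended formulations;
- rounding at a vertex of a polytope, as in Beck and Fiala [11];
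- canonical paths [12].

### 2.5 Contribution

Theorem 1 identifies all limits of sparse coders with $n$ atoms. Theorem 3 gives matching upper and lower bounds, up to constants in the exponent, on the number of atoms needed for $T_{\mathcal A}$. It holds for every choice of $\mathcal A$ and already at inverse polynomial accuracy. Theorem 4 separates small biases from zero biases exponentially. The proof also determines the trade-off between auxiliary variables and inequalities for the graphical zonotope of the grid. To our knowledge, these results are new.

## 3 Technical background

### 3.1 Denoisers and projections

Let $K$ be nonempty, closed and convex. By Moreau's decomposition, $D_K(y)$ is the unique minimizer over $s$ of $\frac12\|y-s\|_2^2+\sup_{r\in K}\langle s,r\rangle$. By linear programming duality, the denoisers (1.1), (1.2) and (1.4) equal $D_K$ for the respective sets
$$\{r:|\langle b_i,r\rangle|\le\lambda_i\ \forall i\},\qquad \{r:A^Tr=0,\ \|B^Tr\|_\infty\le1\},$$
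$$K_{\mathcal A}=\{\nabla^Tf:\|f\|_\infty\le1\}\cap\mathcal A^\perp .$$

We write $K_j\to K$ if every point of $K$ is a limit of points $r_j\in K_j$, and every cluster point of a sequence $r_j\in K_j$ lies in $K$. For nonempty closed convex sets this implies $P_{K_j}\to P_K$ pointwise [13, Proposition 4.9]. Projections are 1-Lipschitz, so the convergence is uniform on bounded sets.

### 3.2 Subspaces and flows

**Lemma 1.** *For every subspace $V\subset\mathbb R^N$ there is a set $J$ of $\dim V$ coordinates such that $w\mapsto w_J$ is a bijection from $V$ to $\mathbb R^J$ and $\|w\|_\infty\le\|w_J\|_1$ for all $w\in V$.*

*Proof.* In a basis matrix of $V$, choose $\dim V$ rows whose determinant has the largest absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. ∎

**Lemma 2** (Gale [14]). *Let $\nabla$ be the incidence matrix of a graph. Then $r=\nabla^Tf$ for some $f$ with $\|f\|_\infty\le1$ if and only if, for every vertex set $S$, the quantity $|\sum_{v\in S}r(v)|$ is at most the number of edges leaving $S$.*

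## 4 Theoretical analysis

### 4.1 Limits of sparse coders

We begin by identifying the limits. Form (c) below says that each dense direction acts as one auxiliary variable.

**Theorem 1.** *For a map $D:\mathbb R^m\to\mathbb R^m$ the following are equivalent.*

*(a) $D$ is a pointwise limit of sparse coders with $n$ atoms.*

*(b) $D$ is a coupled coder (1.3) for some $p\ge0$.*

*(c) There are a subspace $\mathcal A$ of some dimension $p$, vectors $b_i\in\mathbb R^m$, vectors $h_i$ spanning $\mathbb R^p$ and numbers $\lambda_i\ge0$ such that $D=D_K$ for*
$$K=\{r\in\mathcal A^\perp:\ \exists z\in\mathbb R^p,\ \ |\langle b_i,r\rangle+\langle h_i,z\rangle|\le\lambda_i\ \ (1\le i\le n)\}.$$

*Moreover, every sequence of such maps has a subsequence that converges pointwise to such a map.*

*Proof.* **1. A compact parameter space.** For an $m$-dimensional subspace $\Gamma\subset\mathbb R^m\times\mathbb R^n$, define the polyhedron
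$$K(\Gamma)=\{r:(r,f)\in\Gamma\text{ for some }f\in[-1,1]^n\}.$$
Suppose that $\Gamma_j\to\Gamma$ in the Grassmannian. Cluster points of sequences $r_j\in K(\Gamma_j)$ lie in $K(\Gamma)$, because the cube is compact. Conversely, let $(r,f)\in\Gamma$ with $\|f\|_\infty\le1$. Take $(r_j,f_j)\in\Gamma_j$ converging to $(r,f)$ and divide it by $\max\{1,\|f_j\|_\infty\}$. This gives points of $K(\Gamma_j)$ converging to $r$. Hence $K(\Gamma_j)\to K(\Gamma)$.

After each atom is divided by its bias, the sparse coders correspond to the graphs $\Gamma=\{(r,B^Tr)\}$. Graphs are dense in the Grassmannian, which is compact. So the maps in (a) are exactly the maps $D_{K(\Gamma)}$, and the last assertion holds for them.

**2. Equivalence with (b).** By linear programming duality, the support function of $K(\Gamma)$ is
$$s\mapsto\min\{\|w\|_1:(s,w)\in\Gamma^\perp\},$$
with $\min\emptyset=\infty$. Let the $p$ columns of $A$ be a basis of $\{s:(s,0)\in\Gamma^\perp\}$. The image of $\Gamma^\perp$ in $\mathbb R^n$ has dimension $n-p$, so after a permutation of coordinates it is $\{(u,Cu)\}$ for some $C$. Therefore
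$$\Gamma^\perp=\{(Ax+Bu,\ (u,Cu)):x\in\mathbb R^p,\ u\in\mathbb R^{n-p}\} \tag{4.1}$$
for some $B$, and $D_{K(\Gamma)}$ is the coder (1.3). Conversely, every triple $(A,B,C)$ in (1.3) defines an $n$-dimensional subspace by (4.1).

**3. Equivalence with (c).** By (4.1),
$$K(\Gamma)=\{r:A^Tr=0,\ \exists z\in[-1,1]^p,\ \|B^Tr+C^Tz\|_\infty\le1\},$$
which has the form (c).

Conversely, let $K$ be as in (c). If all $\lambda_i>0$, consider the pairs $(r,f)$ with $f_i=(\langle b_i,r\rangle+\langle h_i,z\rangle)/\lambda_i$, where $r\in\mathcal A^\perp$ and $z\in\mathbb R^p$. They form an $m$-dimensional subspace $\Gamma$ with $K(\Gamma)=K$.

In general, replace $\lambda_i$ by $\lambda_i+1/j$. The resulting sets decrease with $j$. Their intersection is $K$, because the $h_i$ span $\mathbb R^p$ and so the witnesses $z$ for a fixed $r$ stay bounded. The sets therefore converge to $K$, and part 1 shows that $D_K$ satisfies (a). ∎

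**Remark 1.** The approximating coders are explicit. Take as atoms the columns of $A$ and of $\delta B-AC$, all with bias $\delta$. After a change of variables, the signal $Ax+Bu$ carries the penalty $\|u\|_1+\|Cu+\delta x\|_1$. The corresponding subspaces converge to (4.1) as $\delta\to0$.

For example, three atoms in $\mathbb R^3$ can converge to the penalty $|s_1|+|s_2|+|s_1-s_2|$, whose set $K$ is a hexagon. With one dense and two sparse atoms, (1.2) gives at most four sides.

**Remark 2.** The interpretation in [1] is correct when the atoms of small bias stay independent. Suppose that the atoms and biases converge, and that the atoms with vanishing biases have linearly independent limits. The vectors $(b_i,-\lambda_ie_i)$ span $\Gamma^\perp$ and have independent limits, so the limit has $C=0$. Coupling therefore comes from atoms of small bias that become linearly dependent.

Under Gaussian noise, an uncoupled dense part is never optimal.

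**Corollary 2.** *Let $y=s+\xi$, where $\mathbb E\|s\|_2^2<\infty$ and $\xi\sim N(0,\tau^2I)$ is independent of $s$, with $\tau>0$. The infimum of $\mathbb E\|D(y)-s\|_2^2$ over sparse coders with $n$ atoms is attained by a coder (1.3). It is not attained by any such coder with $p\ge1$ and $C=0$.*

*Proof.* Since $\|D(y)\|_2\le\|y\|_2$, the risk is continuous under pointwise convergence. By Theorem 1, the infimum is the minimum over coupled coders.

Suppose that $p\ge1$ and $C=0$. We may take the columns of $A$ orthonormal and orthogonal to those of $B$. Give the first column $a$ of $A$ a bias $\delta>0$. This only replaces the output coordinate $Y=\langle a,y\rangle$ by its soft thresholding. By Gaussian integration by parts, the risk changes by
$$\mathbb E\min\{Y^2,\delta^2\}-2\tau^2\,\mathbb P(|Y|<\delta).$$
This is negative for small $\delta$, because $Y$ has a positive continuous density. ∎

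### 4.2 The number of atoms for total variation with a dense part

Call a map $D$ *$\varepsilon$-accurate* if
$$\|D(y)-T_{\mathcal A}(y)\|_2\le\varepsilon\quad\text{whenever }\|y\|_\infty\le4d.$$
Let $n_\varepsilon(\mathcal A)$ be the least number of atoms in an $\varepsilon$-accurate sparse coder. Our bounds also hold if this cube is replaced by any larger bounded set.

**Proof strategy:** For the upper bound, we cut the grid into blocks and spend one dense direction on each cut edge. For the lower bound, an accurate coder gives an approximate description of $K_{\mathcal A}$ with $p$ auxiliary variables. These variables need not be flows on edges. We examine the description near one boundary point, where each inequality becomes a vector on the edges. Modulo gradients, these vectors span at most $p$ dimensions, so their curls are controlled by at most $p$ unit squares. Images whose jumps avoid these squares gain nothing from the auxiliary variables. We construct many such images and show that each needs its own inequality.

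**Construction of the boundary point:** Given numbers $\sigma_v\in[-1,1]$ on the black vertices, put $f_e=\sigma_v$ for each edge $e$ with black endpoint $v$. A pair $(\sigma,J)$ with $J\subset E$ is *admissible* if

1. $\nabla^Tf\in\mathcal A^\perp$ and $f_J=0$;
2. restriction to $J$ is a bijection from $\nabla\mathcal A$ to $\mathbb R^J$, and $\|\nabla a\|_\infty\le\|(\nabla a)_J\|_1$ for all $a\in\mathcal A$.

A black vertex with $|\sigma_v|<1$ is a *defect*.

There is always an admissible pair with at most $2p$ defects. Choose $J$ by Lemma 1, so that $|J|=p-1$. Condition 1 then cuts the cube of all $\sigma$ by at most $2p$ homogeneous linear equations. The resulting polytope contains $0$, and each of its vertices has at most $2p$ coordinates different from $\pm1$.

**Lemma 3.** *Let $m\ge9$, and suppose that some sparse coder with $n$ atoms is $m^{-6}$-accurate. Then, with $M=2n$ and $q=p$, there is a set*
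$$K'=\{r\in\mathcal A^\perp:\exists z\in\mathbb R^q,\ \langle b_i,r\rangle+\langle h_i,z\rangle\le\lambda_i\ (1\le i\le M)\}\quad\text{with}\quad K_{\mathcal A}\subset K'\subset(1+m^{-5})K_{\mathcal A}. \tag{4.2}$$
*For an $m^{-6}$-accurate coder (1.2) with $\operatorname{col}(A)=\mathcal A$ and $n$ sparse atoms, the same holds with $q=0$.*

*Proof.* Let the coder be $D_K$, and let $\varepsilon=m^{-6}$. Points of $K_{\mathcal A}$ satisfy $\|y\|_\infty\le2d$ and $T_{\mathcal A}(y)=0$, so they lie within $\varepsilon$ of $K$. Likewise, points of $K$ with $\|y\|_\infty\le4d$ lie within $\varepsilon$ of $K_{\mathcal A}$. In particular, $K$ has no point with $\|y\|_\infty=4d$. Since $K$ is convex and contains $0$, all of $K$ lies within $\varepsilon$ of $K_{\mathcal A}$.

Any $r\in\mathcal A^\perp$ sums to zero, so it can be routed along a spanning tree with flow at most $\|r\|_1\le\sqrt m\|r\|_2$ on each edge. Thus $K_{\mathcal A}$ contains the ball of radius $m^{-1/2}$ in $\mathcal A^\perp$. Put $\delta=\varepsilon\sqrt m$. Comparing support functions on $\mathcal A^\perp$ gives
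$$(1-\delta)K_{\mathcal A}\subset P_{\mathcal A^\perp}K\subset(1+\delta)K_{\mathcal A}.$$
Take $K'=(1-\delta)^{-1}P_{\mathcal A^\perp}K$, and note that $(1+\delta)/(1-\delta)\le1+3\delta\le1+m^{-5}$. The auxiliary variables are the $p$ coordinates along $\mathcal A$. For (1.2) we have $K\subset\mathcal A^\perp$, so none are needed. ∎

The next lemma turns the inequalities into vectors on the edges.

**Lemma 4.** *Assume (4.2), and let $(\sigma,J)$ be admissible. There are a subspace $W\subset\mathbb R^E$ containing $\operatorname{col}(\nabla)$, with $\dim W\le\operatorname{rank}\nabla+q$, and vectors $w_1,\dots,w_M\in W$ with the following property. Whenever $\langle f,\nabla s\rangle=\|\nabla s\|_1$, there are $t_i\ge0$ such that*
$$\nabla s=\sum_it_iw_i,\qquad \sum_it_i|w_i(e)|\le2m^{-5}\|\nabla s\|_1\ \text{ for every $e$ with }(\nabla s)_e=0.$$

*Proof.* For $s\in\mathbb R^m$, choose $a\in\mathcal A$ with $(\nabla a)_J=(\nabla s)_J$ and put $Rs=\nabla(s-a)$. By condition 2, $R$ is a well-defined linear map that vanishes on $\mathcal A$. The same condition gives
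$$(Rs)_e=\langle\mathbf 1_e-g_e,\nabla s\rangle,$$
where $\mathbf 1_e$ is the indicator of $e$, the vector $g_e$ is supported on $J$, and $\|g_e\|_\infty\le1$. For $e\in J$ we have $g_e=\mathbf 1_e$.

Let $\chi_e=1$ if $f_e\ge0$, and $\chi_e=-1$ otherwise. Since $f_J=0$, the vector $f-\chi_e(\mathbf 1_e-g_e)$ lies in $[-1,1]^E$. Hence the points
$$r_0=\nabla^Tf\qquad\text{and}\qquad r_0-\chi_eR^T\mathbf 1_e\quad(e\in E)$$
belong to $K_{\mathcal A}\subset K'$. Choose witnesses for them in (4.2), and write these as $z_0$ and $z_0-\chi_e\gamma_e$. Define
$$w_i(e)=(Rb_i)_e+\langle\gamma_e,h_i\rangle,\qquad \mu_i=\lambda_i-\langle b_i,r_0\rangle-\langle h_i,z_0\rangle\ge0.$$
Feasibility of the witnesses gives $\chi_ew_i(e)\ge-\mu_i$. All the $w_i$ lie in
$$W=\operatorname{col}(\nabla)+\{(\langle\gamma_e,h\rangle)_{e\in E}:h\in\mathbb R^q\}.$$

Now let $s$ be as in the statement. Then $\langle s,r_0\rangle=\|\nabla s\|_1$, and the maximum of $\langle s,\cdot\rangle$ over $K'$ is at most $(1+m^{-5})\|\nabla s\|_1$. Linear programming duality gives $t_i\ge0$ with
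$$s-\sum_it_ib_i\in\mathcal A,\qquad\sum_it_ih_i=0,\qquad\sum_it_i\lambda_i\le(1+m^{-5})\|\nabla s\|_1.$$
It follows that $\sum_it_iw_i=Rs$ and $\sum_it_i\mu_i\le m^{-5}\|\nabla s\|_1$. The hypothesis on $s$ and $f_J=0$ force $(\nabla s)_J=0$, so $Rs=\nabla s$.

If $(\nabla s)_e=0$, the numbers $t_i\chi_ew_i(e)$ sum to zero. Their negative parts sum to at most $\sum_it_i\mu_i$, which proves the bound. ∎

**Construction of the cells:** Let $\kappa=\lfloor(k-1)/20\rfloor$. For $j\in\{0,\dots,\kappa-1\}^d$, *cell* $j$ is the cube $20j+\{0,\dots,20\}^d$. Its *center* is $20j+(10,\dots,10)$ and its *probe* is $v_j=20j+(5,\dots,5)$. Two cells are adjacent if their indices differ by a unit vector. Each vertex lies in at most $2^d$ cells.

**Lemma 5.** *Assume (4.2) with $q\le m$ and $m>64d^6$, and let $(\sigma,J)$ be admissible. One can mark at most $4q$ vertices so that the following holds. Call a cell clean if it contains no marked vertex and no defect. If $H_1,\dots,H_\beta$ are pairwise disjoint, nonempty, connected families of clean cells, then*
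$$M\ge\sum_{\nu=1}^\beta2^{|H_\nu|}.$$

*Proof.* Take $W$ and the $w_i$ from Lemma 4.

**1. Approximate potentials.** For $w\in\mathbb R^E$, let $\operatorname{curl}w$ list the signed sums of $w$ around the unit squares of the grid. Gradients have zero curl, so $\dim\operatorname{curl}W\le q$. Apply Lemma 1 to $\operatorname{curl}W$, and mark the corners of the at most $q$ selected squares.

Let $\phi_w(v)$ be the signed sum of $w$ along the path from the origin to $v$ that increases the coordinates in order. It is linear in $w$, and $\phi_{\nabla s}=s-s(0)$. An edge and the paths to its two endpoints bound a strip of at most $dk$ unit squares. Hence
$$\|w-\nabla\phi_w\|_\infty\le dk\,\|\operatorname{curl}w\|_\infty.$$
Suppose that $w\in W$ and that $F\subset E$ contains all edges of the selected squares. Then $\|\operatorname{curl}w\|_\infty\le q\|w_F\|_1$, and therefore
$$|(\nabla\phi_w)_e|\le(dkq+1)\|w_F\|_1\qquad(e\in F). \tag{4.3}$$

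**2. Trees and their complements.** Fix a family $H=H_\nu$, a spanning tree of $H$, and the center $o_\nu$ of one of its cells. For $U\subset H$, let $X_U$ consist of

- the centers of the cells of $H$;
- the straight segments joining the centers of cells that are adjacent in the tree;
- the small cubes $20j+\{5,\dots,10\}^d$ for $j\in U$.

This set is connected, and it contains $o_\nu$ and the probes $v_j$ for $j\in U$. Every vertex within distance 4 of $X_U$ lies in a cell of $H$ and in no cell outside $H$.

Call a vertex *far* if its distance from $X_U$ is at least 5. Defects, marked vertices and all cells outside $H$ are far. For $j\in H\setminus U$, the cube $20j+\{0,\dots,5\}^d$ is also far. Indeed, each center and each point of a segment has a coordinate congruent to 10 modulo 20, and the small cubes of other cells are at distance at least 10.

Consider the one-dimensional sides of the cells. Along a side, all coordinates but one are multiples of 20. Along a segment, all coordinates but one are congruent to 10. So every side is far if $d\ge3$. If $d=2$, every side that no segment crosses is far. The crossed sides are dual to the edges of a tree. Minimal cuts in a plane graph are dual to cycles, so removing the crossed sides leaves the graph of sides connected.

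In both cases, all cell corners lie in one connected set of far vertices. Let $Y_U$ be the component of the far vertices that contains them. It contains the origin, the probes $v_j$ for $j\in H\setminus U$, and the centers $o_{\nu'}$ for $\nu'\ne\nu$.

**3. Test images.** Define $s\in\{0,1\}^m$ as follows. A white vertex has value 1 exactly when it is within distance 1 of $X_U$. A black vertex $v$ takes the maximum of the values of its neighbors if $\sigma_v=1$, and their minimum otherwise.

Then $s=1$ on $X_U$, and $s=0$ at distance at least 3 from $X_U$. The set $F=\{e:(\nabla s)_e=0\}$ therefore contains every edge inside $X_U$ and every edge with a far endpoint. This includes the edges inside $Y_U$, the edges at defects and the edges of the selected squares. At a black vertex $v$ that is not a defect, the definition gives $\sigma_v(\nabla s)_e=|(\nabla s)_e|$ on each incident edge. Thus $\langle f,\nabla s\rangle=\|\nabla s\|_1$.

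**4. Each image needs its own inequality.** Apply Lemma 4 to $s$. Since $|F|\le dm$ and $\|\nabla s\|_1\le dm$,
$$\sum_it_i\|(w_i)_F\|_1\le2d^2m^{-3},\qquad\sum_it_i\phi_{w_i}(o_\nu)=s(o_\nu)-s(0)=1.$$
Hence some index $i=i(\nu,U)$ satisfies $\phi_{w_i}(o_\nu)>0$ and
$$\|(w_i)_F\|_1\le2d^2m^{-3}\phi_{w_i}(o_\nu).$$
Put $\psi=\phi_{w_i}/\phi_{w_i}(o_\nu)$, so that $\psi(o_\nu)=1$ and $\psi(0)=0$. By (4.3) and $k\le\sqrt m$, the change of $\psi$ along a simple path with edges in $F$ is at most
$$m(dkq+1)\cdot2d^2m^{-3}\le4d^3m^{-1/2}<\tfrac12.$$
So $\psi>1/2$ on $X_U$ and $|\psi|<1/2$ on $Y_U$.

The index $i$ now determines $\nu$, as the unique maximizer of $\nu'\mapsto|\phi_{w_i}(o_{\nu'})|$. It then determines $U=\{j\in H_\nu:\psi(v_j)>1/2\}$. Thus $(\nu,U)\mapsto i(\nu,U)$ is injective. ∎

**Theorem 3.** *For each $d\ge2$ there are $c_0,c_1,c_2>0$ with the following property. Let $\mathcal A$ be any subspace that contains the constants and has dimension $p\le c_0m$. Let $L=\min\{m,(m/p)^d\}$. Then, for all $0<\varepsilon\le m^{-6}$,*
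$$m\,e^{c_1L}\le n_\varepsilon(\mathcal A)\le m\,e^{c_2L}.$$
*The upper bound holds for every $p$ and every $\varepsilon>0$.*

*Proof.* **1. Upper bound.** Let $\rho=\min\{k,\lceil dm/p\rceil\}$. Divide each axis into $\lceil k/\rho\rceil$ intervals of at most $\rho$ vertices, which divides the grid into blocks. The set $E_0$ of edges between blocks is empty if $\rho=k$. Otherwise $|E_0|\le dm/\rho\le p$.

Let $\nabla_0$ consist of the rows of $\nabla$ indexed by $E_0$. By Lemma 2, a vector $r\in\mathcal A^\perp$ lies in $K_{\mathcal A}$ if and only if some $z\in[-1,1]^{E_0}$ satisfies
$$\Big|\sum_{v\in S}(r-\nabla_0^Tz)(v)\Big|\le\#\{\text{edges between }S\text{ and }Q\setminus S\}$$
for every block $Q$ and every $S\subset Q$.

Add unused variables in $[-1,1]$ until $z$ has $p$ coordinates. This is a description as in Theorem 1(c), with at most $p+m2^{\rho^d}\le me^{c_2L}$ rows. Sparse coders with that many atoms therefore converge to $T_{\mathcal A}$, uniformly on bounded sets.

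**2. Boxes with few unclean cells.** Since $p\ge1$, choosing $c_0$ small makes both $m$ and $m/p$ as large as we need. Take an $\varepsilon$-accurate coder with $n$ atoms and an admissible pair with at most $2p$ defects. Lemmas 3 and 5 apply with $M=2n$ and $q=p$, and at most $6\cdot2^dp$ cells are unclean.

For the lower bound, set
$$\rho=\min\Big\{\kappa,\ \Big\lfloor\frac{m}{24d\cdot160^d\,p}\Big\rfloor\Big\}.$$
Since $\kappa\ge k/40$, the array of cells contains $\lfloor\kappa/\rho\rfloor^d\ge m/(80\rho)^d$ disjoint boxes of $\rho^d$ cells each. The average number of unclean cells in a box is at most
$$6\cdot160^d\,\frac{p\rho}{m}\,\rho^{d-1}\le\frac{\rho^{d-1}}{4d}.$$
So at least half of the boxes contain at most $\rho^{d-1}/(2d)$ unclean cells.

**3. Large clean families.** In such a box, join each ordered pair of cells by the path that corrects the coordinates in order. A given cell lies on at most $d\rho^{d+1}$ of these $\rho^{2d}$ paths. At least half of the paths are therefore entirely clean, and some cell is joined by clean paths to at least $\rho^d/2$ cells. The box thus contains a connected family of at least $\rho^d/2$ clean cells.

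Taking one family from each such box, Lemma 5 gives
$$2n\ge\frac{m}{2(80\rho)^d}\,2^{\rho^d/2}.$$
For small $c_0$ the side $\rho$ is large, so $n\ge m2^{\rho^d/4}$. Finally, $\rho^d$ is at least $L$ times a positive constant that depends only on $d$. ∎

We call this an area law because one dense direction pays for one unit of interface area between blocks. The theorem says that no other use of the dense directions, and no choice of $\mathcal A$, improves the exponent by more than a constant factor.

### 4.3 Special cases and discussion

Theorem 3 has three notable regimes.

- If $p\le m^{1-1/d}$, then $e^{\Theta(m)}$ atoms are needed, as for total variation alone.
- Polynomially many atoms suffice if and only if $p=\Omega(m/(\log m)^{1/d})$.
- If $p=\alpha m$ for a small fixed $\alpha$, the required redundancy $n/m$ is $\exp(\Theta(\alpha^{-d}))$ for all large images.

We next compare small biases with zero biases. The dense dictionary is a single constant filter applied with stride $\ell$, so the dense part consists of local means.

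**Theorem 4.** *Let $d=2$, let $\ell\ge60$ be a multiple of 20, and let $k\ge2\ell$ be a multiple of $\ell$. Let $\mathcal A$ consist of the images that are constant on each $\ell\times\ell$ tile.*

*(a) For every $\varepsilon>0$ there is an $\varepsilon$-accurate sparse coder with at most $c_\ell m$ atoms, where $c_\ell$ depends only on $\ell$.*

*(b) Every $m^{-6}$-accurate coder (1.2) with $\operatorname{col}(A)=\mathcal A$ has at least $2^{m/3600-1}$ sparse atoms.*

*Proof.* Part (a) is the upper bound of Theorem 3 with $p=m/\ell^2$.

For (b) we construct an admissible pair whose defects lie only at tile corners. Set $\sigma_v=0$ at each black corner pixel of a tile. Two adjacent tiles are joined by $\ell$ edges. The two outer edges join corner pixels, so they have $f_e=0$. The black endpoint of each of the other $\ell-2$ edges meets no other edge between tiles. Since $\ell-2$ is even, we can give these endpoints signs $\pm1$ so that the net flow between the two tiles is zero. Set $\sigma_v=1$ at all remaining black vertices. Then $\nabla^Tf\in\mathcal A^\perp$.

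Choose a spanning tree of the tiles, and let $J$ contain one outer edge for each pair of tiles adjacent in the tree. Then $f_J=0$. The jumps of $a\in\mathcal A$ across $J$ can be prescribed freely, and every other jump is a signed sum of some of them. So $(\sigma,J)$ is admissible.

Apply Lemmas 3 and 5 with $q=0$, so that no vertex is marked. Both coordinates of a defect are congruent to $0$ or $-1$ modulo $\ell$. A cell is therefore clean if one of its two indices lies in $\{1,\dots,\ell/20-2\}$ modulo $\ell/20$. This gives at least $k/60$ complete rows and as many complete columns of clean cells. Their union is connected and contains at least $m/3600$ cells. Hence $2n\ge2^{m/3600}$. ∎

### 4.4 Comparison to facet counting

A polytope described by $M$ inequalities and $q$ auxiliary variables has at most $\sum_{j\le q+1}\binom Mj$ facets. This is the argument of [9, Lemma 5].

The set $K_{\mathcal A}$ is a section of a linear image of $[-1,1]^E$, so it has at most $3^{dm}$ nonempty faces. Since $\binom M{q+1}\ge(M/(q+1))^{q+1}$, facet counting cannot exclude any
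$$M\ge(q+1)\,3^{dm/(q+1)}.$$
For a two-dimensional image with $q=\sqrt m$, it therefore gives at most $e^{O(\sqrt m)}$, whereas the true size is $e^{\Theta(m)}$. The gap arises because the count ignores the geometry of the grid, which Lemma 5 uses.

Our proof also gives a purely polyhedral statement. Let $\mathcal A$ be the constants, so that $K_{\mathcal A}$ is the graphical zonotope of the grid, and let $1\le q\le c_0m$. There are at most $2+4q\le6q$ defects and marked vertices, so the proof of Theorem 3 applies with $q$ in place of $p$. The least number of inequalities that describe this zonotope with $q$ auxiliary variables is thus
$$m\cdot\exp\big(\Theta_d(\min\{m,(m/q)^d\})\big).$$
The same holds for descriptions that are correct only within a factor $1+m^{-5}$.

## 5 Conclusions

Limits of sparse coders are dense and sparse coders with one additional penalty term for each dense direction. For total variation on a grid, $p$ dense directions reduce the exponent in the number of atoms from $m$ to $\min\{m,(m/p)^d\}$, and this is optimal for every dense subspace of dimension $p\le c_0m$. Small biases can therefore be exponentially more economical than zero biases.

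The results concern exact solutions of the coding problems, with signed codes and an unpenalized dense part. The constants and the threshold $m^{-6}$ have not been optimized. The economical dictionaries become ill-conditioned as the accuracy improves, and we do not claim that gradient training or a short unrolled network finds them. Program (1.3) represents the same limits directly, so adding a learned matrix $C$ to a dense and sparse autoencoder is a natural experiment.
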